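\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Structural Theorem for S-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the structural theorem of Balcan and Zhang for isotropic $s$-concave distributions. The theorem controls marginals, tails, the mass of a band, the variance inside a band, and the disagreement of two halfspaces both overall and outside a band. Most of the original proof goes into a pointwise upper envelope for multivariate densities. We show that no such envelope is needed. By sliding a band along its normal and taking midpoints, we compare the tail of a linear function inside the band directly with its tail on the whole space. The proof gives simple explicit constants. It also widens the range of the theorem from $s\ge-1/(2n+3)$ to $s>-1/(n+2)$, which is best possible.
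\end{abstract}

\section{Introduction}

Many algorithms for learning halfspaces work by localization: they keep a current hypothesis and concentrate on the examples in a thin band around its boundary. Their analysis rests on a few facts about the distribution of the examples. The band should have mass proportional to its width, it should contain most of the errors, and nearby hypotheses should have small variance on it. These facts were established for log-concave distributions in~\cite{BL13,ABL17}. Balcan and Zhang~\cite{BZ17} extended them to $s$-concave distributions, whose tails may be polynomial, and derived guarantees for active and passive learning. In this work we give a simpler proof of their main theorem~\cite[Theorem~1]{BZ17}.

\medskip
\noindent\textbf{What makes the known proof long?}
It bounds the density at every point and then integrates. Reverse H\"older inequalities for moments give estimates on the line. These lead to six estimates on multivariate densities~\cite[Theorem~9]{BZ17}, and from there to a polynomially decaying envelope~\cite[Lemma~10]{BZ17}. The envelope is finally integrated over wedges and strips by means of beta functions. However, the two statements that use the envelope need only a second moment inside a band. Isotropy already supplies that moment on the whole space, and we show how to transfer it to the band in a few lines.

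\subsection{Our Contributions}

\noindent\textbf{Structural Results.}
For $-1/n<s\le0$ let $p=-s/(1+ns)\ge0$. The condition $s>-1/(n+2)$ is the same as $p<1/2$, and under it we put
\begin{equation}\label{eq:param}
\alpha=(1-p)^{1/p},\qquad L=\frac1{(1-p)\sqrt{1-2p}},\qquad d=\frac{\alpha}{3L}.
\end{equation}
At $p=0$ all formulas are read as limits, so that $\alpha=1/e$ and $L=1$.

\begin{theorem}[Summary]\label{thm:main}
Let $X\sim\cD$, where $\cD$ is isotropic and $s$-concave in $\R^n$ with $-\frac1{n+2}<s\le0$. Let $u,v$ be unit vectors at angle $\theta$, and let $\Delta$ be the event $\sign(u\cdot X)\ne\sign(v\cdot X)$.
\begin{enumerate}
\item \emph{(Marginals)} Integrating out $m$ coordinates leaves an isotropic $\frac{s}{1+ms}$-concave density. The cumulative distribution function (CDF) is $\frac{s}{1+ns}$-concave. (Theorem~\ref{thm:marginal})
\item \emph{(Disagreement)} $\Pr[\Delta]\ge f_1\theta$, with $f_1=d^2/905$. (Theorem~\ref{thm:angle})
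\item \emph{(Band)} $f_2t<\Pr[|u\cdot X|\le t]\le f_3t$ for $0<t\le d$, with $f_2=1/42$ and $f_3=2L$. (Theorem~\ref{thm:band})
\item \emph{(Disagreement outside a Band)} Given any $c_1>0$ and $f=f(s,n)>0$, the choice $f_4=128L/(c_1f)$ yields $\Pr[\Delta,\ |v\cdot X|\ge f_4\theta]\le c_1f\theta$. (Theorem~\ref{thm:outside})
\item \emph{(Variance in a Band)} If $\|u-a\|\le r$ and $0<t\le d$, then $\E[(a\cdot X)^2\mid |u\cdot X|\le t]\le f_5(r^2+t^2)$, with $f_5=5376L$. (Theorem~\ref{thm:variance})
\item \emph{(Tail)} $\Pr[\|X\|>\sqrt n\,t]\le\bigl[1-\frac{cst}{1+ns}\bigr]^{(1+ns)/s}$ for $t>2$, with $c=1/4$. (Theorem~\ref{thm:tail})
\end{enumerate}
\end{theorem}

This contains the main theorem of~\cite{BZ17}, which asserts the six statements for some closed-form functions that become absolute constants as $s\to0$. See Table~\ref{tab}. Since $L\le1/(1-2p)$, our $f_3$ is never larger than the one given there, and our $d$ is never smaller. Our $f_1,f_2,f_4,f_5$ replace much longer formulas. On the whole range $s\ge-1/(2n+3)$ of~\cite{BZ17} we have $p\le1/4$, hence $L<2$ and $d>1/24$. On that range $f_1$, $f_2$, $f_3$, $c_1ff_4$ and $f_5$ can therefore all be taken to be absolute constants.

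\medskip
\noindent\textbf{Lower Bounds.}
The range of $s$ cannot be enlarged, because no finite $f_3$ exists when $s\le-1/(n+2)$ (Theorem~\ref{thm:lower}).

\begin{table}[ht]
\centering
\caption{Comparison with the formal statements of Balcan and Zhang.}\label{tab}
\smallskip
\begin{tabular}{c|cc}
\hline
 & Prior Work~\cite{BZ17} & This Paper\\
\hline
Range for Parts 2--5 & $s\ge-1/(2n+3)$ & $s>-1/(n+2)$\\
Band constant $f_3$ & $2/(1-2p)$ & $2L$\\
Band width $d$ & $\alpha(1-2p)/3$ & $\alpha/(3L)$\\
Tail bound & $t\ge16$, unspecified $c$ & $t>2$, $c=1/4$\\
\hline
\end{tabular}
\end{table}

\subsection{Our Techniques}

As in~\cite{BZ17}, the starting point is the Borell--Brascamp--Lieb inequality, whose classical proof we include. It gives Parts 1 and 6 directly. It also gives two facts on the line: a halfspace through the mean has mass at least $1/4$, and one-dimensional marginal densities are at most $L$ (Lemma~\ref{lem:line}). From that point on, the only concavity we use is that a mean of two numbers is at least their minimum.

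\medskip
\noindent\textbf{One Halfspace and Markov's Inequality:}
If the density is small at a point, it is small on a whole halfspace bounded by that point. When the point is near the origin, this halfspace has constant mass, and by Markov's inequality much of that mass lies in a fixed ball. So the density cannot be very small (Lemma~\ref{lem:floor}). This gives the lower bounds in Parts 2 and 3 without comparing the density to its maximum or to its value at the origin.

\medskip
\noindent\textbf{Sliding the Band:}
Let $Z$ be a linear function. Take a point of the central band with $Z>2z$, and a point with $Z>0$ in the parallel band at offset $2y$. Their midpoint lies in the band at offset $y$ and has $Z>z$. Integrating over $y$ shows that a heavy tail of $Z$ inside the central band forces a heavy tail on the whole space (Lemma~\ref{lem:slide}). This step replaces the envelope, and Parts 4 and 5 both follow from it.

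\section{Related Work}

\noindent\textbf{Density Estimates in Learning:}
The route through pointwise density bounds comes from the log-concave case~\cite{BL13,ABL17}, where the bounds are those of Lov\'asz and Vempala~\cite{LV07}. Recent work still obtains second moments near a hyperplane by integrating a planar envelope~\cite{Zhe26}. For $s\ge-1/(2n+3)$, Diakonikolas et al.~\cite{DKTZ20} used the estimates of~\cite{BZ17} to bound planar marginals by absolute constants. Sharma~\cite{Sha26} studies label complexity for much more negative $s$, in the realizable setting and with constants depending on $n$ and $s$.

\medskip
\noindent\textbf{Geometry of Convex Measures:}
The closest later work that we know is by Marsiglietti and Pandey~\cite{MP21}. They extend the bound of~\cite{BZ17} on the maximum of a multivariate density to $s>-1/(n+2)$, using concentration of information. Our proof needs no bound on that maximum.

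Several of our steps are known. Part 1 is proved in the standard way, as in~\cite{BZ17}. For Part 6 we use Borell's dilation argument~\cite{Bor74} in place of the large deviation theorem of Bobkov~\cite{Bob07} invoked in~\cite{BZ17}. The proof of Lemma~\ref{lem:line}(a) by Jensen's inequality appears in~\cite[Lemma~2.4]{MP21}. Lemma~\ref{lem:line}(b) adapts the comparison with a two-sided exponential law from the log-concave case~\cite{Fra99,BC15}; see Giessing~\cite{Gie23} for a related $s$-concave variance bound. Separating a point from a level set, as in Lemma~\ref{lem:floor}, is used in~\cite{LV07,BZ17,MP21}. Our contribution is Lemma~\ref{lem:slide}, together with the observation that these few tools suffice. We have not seen that lemma elsewhere, although it is close in spirit to the section--projection inequality of Rogers and Shephard~\cite{RS58}.

\section{Preliminary}

\noindent\textbf{Notations:}
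The random vector $X\sim\cD$ has law $\mu$ and density $\rho$. It is \emph{isotropic} if $\E X=0$ and $\E(w\cdot X)^2=\|w\|^2$ for all $w$, where $\|\cdot\|$ is the Euclidean norm. We write $\theta(u,v)\in[0,\pi]$ for the angle between two vectors, and set $\sign(0)=1$. All given sets and functions are Borel.

\subsection{Means and S-Concavity}

For a weight $\lambda\in(0,1)$ and $a,b>0$, let $M_s(a,b)=(\lambda a^s+(1-\lambda)b^s)^{1/s}$. The cases $s=0$ and $s=-\infty$ are the weighted geometric mean and the minimum. We set $M_s(a,b)=0$ if $a$ or $b$ is zero, and treat infinite arguments by monotone limits.

\begin{definition}
A function $\rho:\R^n\to[0,\infty]$ is $s$-concave if $\rho(\lambda x+(1-\lambda)y)\ge M_s(\rho(x),\rho(y))$ for all $x,y$ and all $\lambda\in(0,1)$. A distribution is $s$-concave if it has such a density.
\end{definition}

The mean $M_s$ is nondecreasing in $s$. So the class grows as $s$ decreases, and every $s$-concave function has convex superlevel sets. Isotropy and $s$-concavity do not depend on the choice of orthonormal coordinates.

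\section{Structural Results: A Smaller Toolkit}

This section establishes Parts 1, 6, 3 and 2 of Theorem~\ref{thm:main}, in that order. Immediate deductions are given in place, and the remaining proofs are in the appendix.

\subsection{Marginals and the CDF}

\begin{theorem}[Borell~\cite{Bor75}, Brascamp--Lieb~\cite{BL76}]\label{thm:bbl}
Let $s\ge-1/m$ and $\lambda\in(0,1)$. If $G_1,G_2,H:\R^m\to[0,\infty]$ satisfy $H(\lambda x+(1-\lambda)y)\ge M_s(G_1(x),G_2(y))$ for all $x,y$, then $\int H\ge M_{s/(1+ms)}(\int G_1,\int G_2)$.
\end{theorem}

At $s=-1/m$ the last exponent is read as $-\infty$. Suppose that $\rho$ is $s$-concave with $s\ge-1/n$. Applying the theorem to $\rho\one_A$, $\rho\one_B$ and $\rho\one_C$ gives
\begin{equation}\label{eq:measure}
\mu(C)\ge M_{s/(1+ns)}(\mu(A),\mu(B))\ge\min\{\mu(A),\mu(B)\}
\qquad\text{whenever } C\supseteq\lambda A+(1-\lambda)B.
\end{equation}

\begin{theorem}[Marginals]\label{thm:marginal}
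Let $\rho$ be an $s$-concave density on $\R^{n-m}\times\R^m$. If $s\ge-1/m$, then $g(x)=\int\rho(x,y)\,dy$ is $\frac{s}{1+ms}$-concave, and it is isotropic when $\rho$ is. If $s\ge-1/n$, the CDF of $\rho$ is $\frac{s}{1+ns}$-concave.
\end{theorem}

\begin{proof}
Let $x=\lambda x_1+(1-\lambda)x_2$, and apply Theorem~\ref{thm:bbl} to $\rho(x_1,\cdot)$, $\rho(x_2,\cdot)$ and $\rho(x,\cdot)$. Deleting coordinates preserves zero mean and identity covariance. For the CDF, apply \eqref{eq:measure} to the lower orthants with corners $z_1$, $z_2$ and $\lambda z_1+(1-\lambda)z_2$.
\end{proof}

\subsection{Tails}

From now on $\cD$ is isotropic and $s$-concave with $-1/n<s\le0$. Define the decreasing function
\[
\ell(q)=\int_q^1r^{-1-p}\,dr=\frac{q^{-p}-1}{p}\qquad(0\le q\le1),
\]
which is $\ln(1/q)$ when $p=0$. Since $s/(1+ns)=-p$, the first inequality in \eqref{eq:measure} reads
\begin{equation}\label{eq:convex}
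\ell(\mu(C))\le\lambda\,\ell(\mu(A))+(1-\lambda)\,\ell(\mu(B)).
\end{equation}
One application of \eqref{eq:convex} to concentric balls bounds the tail.

\begin{theorem}[Tail]\label{thm:tail}
For every $t>2$, we have $\Pr[\|X\|>\sqrt n\,t]\le(1+pt/4)^{-1/p}$.
\end{theorem}

\subsection{Geometry near the Origin}

In the rest of this section and in Section~\ref{sec:margin} we assume $p<1/2$ and use the parameters \eqref{eq:param}. Note that $\alpha\ge1/4$, because the convex function $4^{-p}$ lies below its chord $1-p$ on $[0,1/2]$.

\subsubsection{One-Dimensional Case}

The constants in Parts 2--5 depend on $s$ only through the following lemma.

\begin{lemma}\label{lem:line}
Let $Y=u\cdot X$ for a unit vector $u$. Then (a) $\Pr[Y>0]\ge\alpha$; (b) the density of $Y$ is at most $L$ almost everywhere.
\end{lemma}

\subsubsection{High-Dimensional Case}

A band is determined by one coordinate and a pair of halfspaces by two. We therefore need lower bounds only for marginals on lines and planes.

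\begin{lemma}[Density near the Origin]\label{lem:floor}
Let $g$ be the marginal density of $\cD$ on a subspace of dimension $k$, and let $x$ be a point of that subspace with $\|x\|\le d$. Then $g(x)>1/84$ if $k=1$, and $g(x)>1/905$ if $k=2$.
\end{lemma}

\begin{theorem}[Band]\label{thm:band}
For a unit vector $u$ and $t>0$, we have $\Pr[|u\cdot X|\le t]\le2Lt$. If also $t\le d$, then $\Pr[|u\cdot X|\le t]>t/42$.
\end{theorem}

\begin{proof}
Integrate the bounds of Lemma~\ref{lem:line}(b) and Lemma~\ref{lem:floor} over $[-t,t]$.
\end{proof}

\begin{theorem}[Disagreement]\label{thm:angle}
For unit vectors $u,v$, we have $\Pr[\sign(u\cdot X)\ne\sign(v\cdot X)]\ge\frac{d^2}{905}\,\theta(u,v)$.
\end{theorem}

\begin{proof}
The cases $u=\pm v$ are trivial. Otherwise, in the plane spanned by $u$ and $v$, the signs differ on two opposite sectors of angle $\theta(u,v)$. These meet the disc of radius $d$ in total area $d^2\theta(u,v)$. Now use Lemma~\ref{lem:floor} with $k=2$.
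\end{proof}

\section{Applications: Estimates for Margin Based Learning}\label{sec:margin}

We turn to Parts 4 and 5. The next lemma takes the place of the density envelope. Its two directions need not be orthogonal.

\begin{lemma}[Sliding the Band]\label{lem:slide}
Let $Y=u\cdot X$ and $Z=w\cdot X$, where $\|u\|=1$ and $w\in\R^n$. For all $t>0$ and $z\ge0$,
\[
\Pr[|Y|\le t,\ |Z|>2z]\le16Lt\,\Pr[|Z|>z].
\]
Consequently, $\E[Z^2\one_{|Y|\le t}]\le64Lt\|w\|^2$.
\end{lemma}

\begin{theorem}[Disagreement outside a Band]\label{thm:outside}
For unit vectors $u,v$ at angle $\theta$ and every $K>0$,
\[
\Pr[\sign(u\cdot X)\ne\sign(v\cdot X),\ |v\cdot X|\ge K\theta]\le\frac{128L}{K}\,\theta .
\]
\end{theorem}

\begin{proof}
Assume $\theta>0$, and put $Y=v\cdot X$ and $Z=(u-v)\cdot X$. On the event in question, $Y$ and $Y+Z$ have different signs, so $|Z|\ge|Y|\ge K\theta$. On this event, then,
\[
1\le\frac{Z^2}{Y^2}=\int_{K\theta}^\infty\frac2{t^3}\,Z^2\one_{|Y|\le t}\,dt .
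\]
Take expectations, and use Lemma~\ref{lem:slide} with $\|u-v\|\le\theta$. The probability is at most $\int_{K\theta}^\infty128L\theta^2t^{-2}\,dt=128L\theta/K$.
\end{proof}

\begin{theorem}[Variance in a Band]\label{thm:variance}
If $\|u\|=1$, $\|u-a\|\le r$ and $0<t\le d$, then
\[
\E[(a\cdot X)^2\mid|u\cdot X|\le t]\le2t^2+5376Lr^2 .
\]
\end{theorem}

\begin{proof}
Put $Z=(a-u)\cdot X$. In the band, $(a\cdot X)^2\le2t^2+2Z^2$. By Lemma~\ref{lem:slide} and Theorem~\ref{thm:band}, the conditional mean of $Z^2$ is at most $64Ltr^2/(t/42)=2688Lr^2$.
\end{proof}

Part 4 of Theorem~\ref{thm:main} is the case $K=128L/(c_1f)$ of Theorem~\ref{thm:outside}. Part 5 follows from Theorem~\ref{thm:variance} because $L\ge1$.

\section{Lower Bounds}

The multivariate Pareto law shows that the growth of $L$ as $p\to1/2$ is unavoidable.

\begin{theorem}\label{thm:lower}
For $-\frac1{n+2}<s<0$, the constant in Lemma~\ref{lem:line}(b) is optimal, and any valid band constant satisfies $f_3\ge L/4$. For $s\le-\frac1{n+2}$, no finite $f_3$ is valid for all isotropic $s$-concave distributions in $\R^n$.
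\end{theorem}

\begin{proof}
For $-\frac1{n+2}<s<0$, the density proportional to $(1+x_1+\dots+x_n)^{1/s}$ on the positive orthant is $s$-concave and has finite second moments. Its first coordinate has density $p^{-1}(1+x_1)^{-1-1/p}$, mean $p/(1-p)$ and standard deviation $pL$. After an affine map to isotropic position, the standardized first coordinate becomes $u\cdot X$ for a unit vector $u$. Its density has supremum $L$, and it is continuous at $0$ with value $L(1-p)\alpha\ge L/8$. Letting $t\to0$ gives $f_3\ge L/4$. Finally, all these examples are $s'$-concave for every $s'\le-\frac1{n+2}$, and $L\to\infty$ as $s\downarrow-\frac1{n+2}$.
\end{proof}

\section{Conclusions}

The band and disagreement estimates for $s$-concave distributions follow from two facts on the line, one separating hyperplane and one midpoint inequality. They require neither a decay rate nor an upper bound for any multivariate density. The envelope of~\cite{BZ17} has a separate use there, in the analysis of Baum's algorithm. That application lies outside the structural theorem, and we have not revisited it.

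\begin{thebibliography}{99}

\bibitem{ABL17}
P.~Awasthi, M.-F. Balcan, and P.~M. Long.
The power of localization for efficiently learning linear separators with noise.
\emph{Journal of the ACM}, 63(6):50, 2017.

\bibitem{BL13}
M.-F. Balcan and P.~M. Long.
Active and passive learning of linear separators under log-concave distributions.
In \emph{Conference on Learning Theory}, pages 288--316, 2013.

\bibitem{BZ17}
M.-F. Balcan and H.~Zhang.
Sample and computationally efficient learning algorithms under s-concave distributions.
In \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1703.07758.

\bibitem{Bob07}
S.~G. Bobkov.
Large deviations and isoperimetry over convex probability measures with heavy tails.
\emph{Electronic Journal of Probability}, 12:1072--1100, 2007.

\bibitem{BC15}
S.~G. Bobkov and G.~P. Chistyakov.
On concentration functions of random variables.
\emph{Journal of Theoretical Probability}, 28:976--988, 2015.

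\bibitem{Bor74}
C.~Borell.
Convex measures on locally convex spaces.
\emph{Arkiv f\"or Matematik}, 12:239--252, 1974.

\bibitem{Bor75}
C.~Borell.
Convex set functions in $d$-space.
\emph{Periodica Mathematica Hungarica}, 6:111--136, 1975.

\bibitem{BL76}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\emph{Journal of Functional Analysis}, 22(4):366--389, 1976.

\bibitem{DKTZ20}
I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Learning halfspaces with Massart noise under structured distributions.
In \emph{Conference on Learning Theory}, 2020. arXiv:2002.05632.

\bibitem{Fra99}
M.~Fradelizi.
Hyperplane sections of convex bodies in isotropic position.
\emph{Beitr\"age zur Algebra und Geometrie}, 40:163--183, 1999.

\bibitem{Gie23}
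A.~Giessing.
Anti-concentration of suprema of Gaussian processes and Gaussian order statistics.
arXiv:2310.12119, 2023.

\bibitem{HM53}
R.~Henstock and A.~M. Macbeath.
On the measure of sum-sets.~I.
\emph{Proceedings of the London Mathematical Society (3)}, 3:182--194, 1953.

\bibitem{LV07}
L.~Lov\'asz and S.~Vempala.
The geometry of logconcave functions and sampling algorithms.
\emph{Random Structures \& Algorithms}, 30(3):307--358, 2007.

\bibitem{MP21}
A.~Marsiglietti and P.~Pandey.
On the equivalence of statistical distances for isotropic convex measures.
arXiv:2112.09009, 2021.

\bibitem{RS58}
C.~A. Rogers and G.~C. Shephard.
Convex bodies associated with a given convex body.
\emph{Journal of the London Mathematical Society}, 33:270--281, 1958.

\bibitem{Sha26}
D.~Sharma.
When can unlabeled data pools replace membership queries?
arXiv:2610.41001, 2026.

\bibitem{Zhe26}
Z.~Zheng.
Proper agnostic learning of affine halfspaces under log-concave marginals.
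arXiv:2611.04344, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:bbl}}

This inequality is quoted without proof in~\cite{BZ17}. For completeness we recall the classical level-set argument~\cite{HM53,BL76}.

\begin{proof}
Let $m=1$. We may assume that both $\int G_i$ are positive and, by monotone convergence, that the $G_i$ are bounded with bounded support. Put $a_i=\sup G_i$. For $0<r<1$,
\[
\{H\ge rM_s(a_1,a_2)\}\supseteq\lambda\{G_1\ge ra_1\}+(1-\lambda)\{G_2\ge ra_2\},
\]
and the two sets on the right are nonempty. A set containing $E_1+E_2$, for nonempty $E_i\subseteq\R$, has length at least $|E_1|+|E_2|$. Indeed, for compact $E_i$ the translates $E_1+\min E_2$ and $\max E_1+E_2$ share only one point, and the general case follows by inner regularity. Integrating over $r$ gives
\[
\int H\ge M_s(a_1,a_2)\,M_1\Bigl(\frac{\int G_1}{a_1},\frac{\int G_2}{a_2}\Bigr)\ge M_{s/(1+s)}\Bigl(\int G_1,\int G_2\Bigr),
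\]
where the last step is H\"older's inequality.

For $m>1$, integrate out the last coordinate. By the case $m=1$, the resulting functions on $\R^{m-1}$ satisfy the hypothesis with exponent $s'=s/(1+s)\ge-1/(m-1)$. Since $s'/(1+(m-1)s')=s/(1+ms)$, induction finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:tail}}

\noindent\textbf{Theorem~\ref{thm:tail} (restated)}
\emph{For every $t>2$, we have $\Pr[\|X\|>\sqrt n\,t]\le(1+pt/4)^{-1/p}$.}

\begin{proof}
Let $A=\{x:\|x\|>\sqrt n\,t\}$, $B=\{x:\|x\|\le2\sqrt n\}$, $C=\R^n\setminus B$ and $\lambda=4/(t+2)$. Since $\lambda t-2(1-\lambda)=2$, the triangle inequality gives $\lambda A+(1-\lambda)B\subseteq C$. Since $\E\|X\|^2=n$, Markov's inequality gives $\mu(C)\le1/4$ and $\mu(B)\ge3/4$. By \eqref{eq:convex},
\[
\lambda\,\ell(\mu(A))\ge\ell(1/4)-\ell(3/4)\ge\int_{1/4}^{3/4}\frac{dr}r=\ln3>1 .
\]
Thus $\ell(\mu(A))\ge t/4$, which is the claim.
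\end{proof}

\section{Proof of Lemma~\ref{lem:line}}

\noindent\textbf{Lemma~\ref{lem:line} (restated)}
\emph{Let $Y=u\cdot X$ for a unit vector $u$. Then (a) $\Pr[Y>0]\ge\alpha$; (b) the density of $Y$ is at most $L$ almost everywhere.}

\begin{proof}
Let $F(y)=\Pr[Y\le y]$ and $S=1-F$. The variable $Y$ lies almost surely in the open interval $J=\{0<F<1\}$, and both $F(Y)$ and $S(Y)$ are uniform on $(0,1)$. By \eqref{eq:convex} applied to parallel halfspaces, $\ell\circ F$ and $\ell\circ S$ are convex on $J$. Let $P=\ell(U)$ with $U$ uniform on $(0,1)$. Direct integration gives
\[
\E P=\frac1{1-p},\qquad \E P^2=\frac2{(1-p)(1-2p)}\ge2(\E P)^2,\qquad \Var P=L^2 .
\]

(a) Since $\E Y=0$, Jensen's inequality gives $\ell(S(0))\le\E\,\ell(S(Y))=\frac1{1-p}=\ell(\alpha)$.

(b) Fix $y_0\in J$ at which $m=F'(y_0)$ exists. It suffices to show that $m\le L$. Put $a=S(y_0)$ and $b=F(y_0)$, and define on $J$
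\[
\phi(y)=\begin{cases}a\,\ell(S(y)/a),&y\ge y_0,\\ -b\,\ell(F(y)/b),&y\le y_0.\end{cases}
\]
The quantities $\ell(q/a)$ and $\ell(q/b)$ are increasing affine functions of $\ell(q)$. So $\phi$ is convex to the right of $y_0$ and concave to the left. Moreover $\phi(y_0)=0$ and $\phi'(y_0)=m$. Hence every chord of $\phi$ has slope at least $m$. With $Y'$ an independent copy of $Y$,
\[
\Var\phi(Y)=\tfrac12\E(\phi(Y)-\phi(Y'))^2\ge\tfrac12m^2\,\E(Y-Y')^2=m^2 .
\]
Given $Y>y_0$, which has probability $a$, the ratio $S(Y)/a$ is uniform, so $\phi(Y)$ has the law of $aP$. Given $Y\le y_0$, it likewise has the law of $-bP$. Using $a+b=1$,
\[
\Var\phi(Y)=(a^3+b^3)\,\E P^2-(a^2-b^2)^2(\E P)^2=\Var P-ab\bigl(3\,\E P^2-4(\E P)^2\bigr)\le L^2 .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:floor}}

\noindent\textbf{Lemma~\ref{lem:floor} (restated)}
\emph{If $g$ is a $k$-dimensional marginal density of $\cD$ and $\|x\|\le d$, then $g(x)>1/84$ for $k=1$, and $g(x)>1/905$ for $k=2$.}

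\begin{proof}
By Theorem~\ref{thm:marginal} (or by assumption, if $k=n$), the set $\{g>g(x)\}$ is convex. It does not contain $x$, so there is a unit vector $e$ such that $g\le g(x)$ on the halfspace $H=\{y:e\cdot y>e\cdot x\}$. As $e\cdot x\le d$, Lemma~\ref{lem:line} gives
\[
\int_Hg\ge\Pr[e\cdot X>d]\ge\alpha-Ld=\frac{2\alpha}3\ge\frac16 .
\]
By Markov's inequality, $g$ has mass at most $1/12$ outside the centered ball $B$ of radius $\sqrt{12k}$. Therefore
\[
g(x)\operatorname{vol}(B)\ge\int_{H\cap B}g\ge\frac1{12}.
\]
Finally, $12\operatorname{vol}(B)$ equals $24\sqrt{12}<84$ for $k=1$, and $288\pi<905$ for $k=2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:slide}}

\noindent\textbf{Lemma~\ref{lem:slide} (restated)}
\emph{Let $Y=u\cdot X$ and $Z=w\cdot X$ with $\|u\|=1$. For $t>0$ and $z\ge0$, we have $\Pr[|Y|\le t,\ |Z|>2z]\le16Lt\Pr[|Z|>z]$ and $\E[Z^2\one_{|Y|\le t}]\le64Lt\|w\|^2$.}

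\begin{proof}
Assume $w\ne0$, and let $h(y,z)=\Pr[|Y-y|\le t,\ Z>z]$. Lemma~\ref{lem:line}(b) and Fubini's theorem give
\[
h\le2Lt\qquad\text{and}\qquad\int_\R h(y,z)\,dy=2t\Pr[Z>z].
\]
Midpoints of the regions that define $h(0,2z)$ and $h(2y,0)$ lie in the region that defines $h(y,z)$. By \eqref{eq:measure} and the bound $h\le2Lt$,
\[
h(y,z)\ge\min\{h(0,2z),\,h(2y,0)\}\ge\frac{h(0,2z)\,h(2y,0)}{2Lt}.
\]
Now integrate over $y$. Lemma~\ref{lem:line}(a) gives $\int h(2y,0)\,dy=t\Pr[Z>0]\ge t/4$, so
\[
2t\Pr[Z>z]\ge\frac{h(0,2z)}{8L}.
\]
Adding the same inequality for $-w$ proves the first claim. For the second,
\[
\E[Z^2\one_{|Y|\le t}]=\int_0^\infty8z\Pr[|Y|\le t,\ |Z|>2z]\,dz\le64Lt\int_0^\infty2z\Pr[|Z|>z]\,dz=64Lt\|w\|^2 .\qedhere
\]
\end{proof}

\end{document}
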